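# Multiplicatively reweighted estimation of sparse volatility models without moment conditions, with applications to ARCH networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted lasso methods for conditionally heteroscedastic time series need the volatility, and in applications the volatility equation is itself high-dimensional. The available guarantees for such equations rest on moments, weak dependence and eigenvalue conditions. It is shown that none of these is necessary. A one-pass algorithm is presented that learns any volatility which is a non-negative combination of $s$ out of $p$ non-negative regressors from about $s\log p$ observations. This order is optimal. The regressors may be heavy-tailed, collinear, non-stationary or explosive. As a consequence, the lag and spillover structure of a sparse $d$-dimensional ARCH model can be recovered exactly, in polynomial time, from a sample whose size is logarithmic in $d$. For GARCH(1,1) networks with independent innovations, the optimal dependence on the signal strength is attained as well. Finally, the resulting weights give the adaptive lasso the efficiency of generalised least squares with known support and known volatility.

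## 1 Introduction

Weighting observations by their inverse volatility improves the lasso in the same way as it improves least squares. Wagener and Dette (2013) proved this for heteroscedastic regression, and Ziel (2016) developed an iteratively reweighted adaptive lasso for AR-ARCH type processes. In his electricity market application each volatility equation has 1400 lag coefficients, as many as the mean equation. His theorem assumes that the estimated weights converge at a suitable rate. For estimating a large volatility equation he proposes non-negative least squares or the positive lasso, and he notes that their theory is missing. Periodic models and models with structural breaks also lie outside his theorem.

The missing step is not an ordinary sparse regression. The regressors of an ARCH equation are squared observations with polynomial tails, and the tail index can be arbitrarily small even under strict stationarity. Without a fourth moment, sample autocorrelations of squared ARCH observations have random limits (Davis and Mikosch, 1998), so least squares fails with a single regressor. Dividing by the volatility would repair this, but requires knowing which regressors matter.

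Recent work therefore imposes conditions on the process. Poignard and Fermanian (2021) study penalised least squares for stationary multivariate ARCH models with enough moments. Chen et al. (2025) truncate the data. They cover BEKK-ARCH models, which also describe covariances, and need more than four moments and a sample size polynomial in the number of series. Striaukas and Roth (2026) allow a response with infinite mean. Their high-dimensional component is log-linear, with sub-Gaussian, mixing and well-conditioned covariates. For a sparse *mean* equation there is evidence that polynomial-time methods cannot dispense with design conditions (Zhang et al., 2014; Gupte et al., 2024).

We show that a sparse *volatility* equation needs no design condition at all. Its terms are non-negative and cannot cancel, so each of them is bounded by the volatility. Our algorithm exploits this by truncating every regressor at the current forecast, which is in turn defined through the truncated regressors. We then use the algorithm to recover ARCH and GARCH networks. To our knowledge, these are the first polynomial-time guarantees for such models that are logarithmic in the dimension and need neither moments nor stationarity.

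Several ingredients come from learning theory. Multiplicative updates for sparse monotone targets go back to Littlestone (1988); see Sabato et al. (2015) for bounded real regressors. We use the update and the logarithmic inequality of Cesa-Bianchi et al. (2007), and the interleaving device of Weinberger and Ordentlich (2002). Our recovery theorems are volatility counterparts of the results of Bresler (2015) and Klivans and Meka (2017) for Ising models. The latter paper also passes from prediction to structure. What is new here is the self-truncated forecast, which removes all bounds on the regressors, and the arguments that turn its accuracy into exact recovery.

Section 2 states the model and Section 3 the algorithm. Section 4 contains the main theorem, and Section 5 its applications to AR-ARCH type models. Section 6 concludes. The proofs of the theorems are in the appendix.

## 2 The considered volatility model

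Let $(\mathcal F_t)$ be a filtration and
$$\varepsilon_t=\sigma_tZ_t,\qquad t=1,\dots,n,\quad n\ge2 .$$
Here $\sigma_t>0$ is $\mathcal F_{t-1}$-measurable. The innovation $Z_t$ is $\mathcal F_t$-measurable, independent of $\mathcal F_{t-1}$, and distributed as a variable $Z$ with $P(Z=0)=0$. For a fixed power $\delta>0$ put
$$y_t=|\varepsilon_t|^\delta,\qquad v_t=\sigma_t^\delta,\qquad \xi_t=|Z_t|^\delta,\qquad \xi=|Z|^\delta ,$$
so that $y_t=v_t\xi_t$. We observe non-negative $\mathcal F_{t-1}$-measurable regressors $x_{t,1},\dots,x_{t,p}$. The model of interest is
$$v_t=\sum_{j=1}^p\alpha_jx_{t,j},\qquad \alpha_j\ge0,\tag{1}$$
with few non-zero coefficients. A constant and lagged values of $y_t$ give the power-ARCH model.

Since $Z$ need not have moments, we fix its scale by
$$\mathbb E\,\psi(\xi)=0,\qquad \psi(u)=\frac{u-1}{u+1},\qquad\psi(\infty)=1 .$$
Exactly one rescaling of $Z$ achieves this. Any other normalisation changes $v_t$ by a constant factor, which affects neither the support of $\alpha$ nor weighted least squares.

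Errors are measured on a relative scale, by
$$\rho(u,v)=\frac{|u-v|}{u+v},\qquad D(u,v)=\Big(\frac1n\sum_{t=1}^n\rho(u_t,v_t)^2\Big)^{1/2},$$
with $\rho(0,0)=0$. As $\rho(u,v)=\tanh(\frac12|\log(u/v)|)$, both are metrics bounded by one.

If there is a mean equation, only estimated residuals are available. We therefore supply the algorithm with an $\mathcal F_t$-measurable proxy $\tilde y_t\ge0$ for $y_t$. For observed residuals, $\tilde y_t=y_t$.

## 3 Estimation algorithm

Under (1) we have $\alpha_jx_{t,j}\le v_t$. A correctly scaled relevant regressor can thus be truncated at the level of the volatility without loss, while an irrelevant one is made harmless. We know neither the scale nor the volatility. So we try all scales in
$$\mathcal B=\{2^k:k\in\mathbb Z,\ |k|\le K\}$$
and truncate at the forecast itself. Let $N=p(2K+1)$, and let $q\in\{0,\dots,n-1\}$ be a delay. For forecasting one takes $q=0$.

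> 1. Initialise $w_{t,j,b}=1/N$ for $t\le q+1$, $j\le p$ and $b\in\mathcal B$. Set $t=1$.
> 2. Let the forecast $\hat v_t$ be the largest solution $u\ge0$ of
> $$u=\sum_{j,b}w_{t,j,b}\min(bx_{t,j},u).\tag{2}$$
> 3. Observe $\tilde y_t$. Compute $g_t=\psi(\tilde y_t/\hat v_t)$ and $\varphi_{t,j,b}=\min(bx_{t,j}/\hat v_t,1)$. If $\hat v_t=0$, put $g_t=1$ and $\varphi_{t,j,b}=\mathbf 1\{x_{t,j}>0\}$.
> 4. Reweight by $w_{t+q+1,j,b}=w_{t,j,b}\,(1+g_t\varphi_{t,j,b}/2)$.
> 5. If $t<n$, increase $t$ by one and return to step 2.

The right side of (2) is concave, bounded and piecewise linear in $u$, and it vanishes at zero. Hence $\hat v_t$ exists, and sorting the break points finds it in $O(N\log N)$ operations.

We need two properties of the forecast. If $\hat v_t>0$, then $\sum w_{t,j,b}\varphi_{t,j,b}=1$. If $\hat v_t=0$, this sum is the slope of the right side of (2) at zero, and is below one. In both cases
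$$g_t\sum_{j,b}w_{t,j,b}\varphi_{t,j,b}\le g_t.\tag{3}$$
Moreover, for fixed weights the forecast is non-decreasing and positively homogeneous in the regressor vector. Therefore
$$\rho\big(\hat v(x),\hat v(x')\big)\le\max_j\rho(x_j,x'_j).\tag{4}$$

## 4 Accuracy of the algorithm

We require one assumption.

**(a)** The vector $\alpha\ge0$ is deterministic and has between 1 and $s$ non-zero entries. Each of them satisfies $|\log_2\alpha_j|\le K-\log_2(2n)$.

This only says that the grid is wide enough. The error bound depends on $\log K$, so even $K=n$ is affordable.

Model (1) need not hold exactly. For a vector $\alpha$ as in (a), define the approximation errors
$$\tilde v_t=\sum_j\alpha_jx_{t,j},\qquad a_t=\rho(\tilde v_t,v_t)+\rho(\tilde y_t,y_t),\qquad \bar a=\frac1n\sum_{t=1}^na_t .$$
In Theorems 1 to 3 and their proofs, $c$ and $C$ denote positive constants that depend only on the law of $\xi$.

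**Theorem 1.** *Assume (a). Let $a\ge0$, $\zeta\in(0,1/2]$ and $L=\log(npK/\zeta)$. Outside an event of probability at most $\zeta$, the inequality $\bar a\le a$ implies*
$$D(\hat v,v)^2\le C\sqrt{s\Big(\frac{(q+1)L}{n}+a\Big)} .$$
*In particular, under (1) with observed residuals and $q=0$, with probability at least $1-\zeta$,*
$$\frac1n\sum_{t=1}^n\Big(\frac{\hat v_t-v_t}{\hat v_t+v_t}\Big)^2\le C\sqrt{\frac{s\log(npK/\zeta)}{n}} .$$

The bound is uniform over all regressor processes, including those that react to the past. The algorithm does not use $s$, $a$ or the law of $Z$, and it has no penalty parameter. All errors are out of sample, since $\hat v_t$ is computed before $\tilde y_t$ is seen.

The sample size $s\log(p/s)$ is necessary for any method. To see this, let $2\le s<p$ and $\ell=\lfloor\log_2((p-1)/(s-1))\rfloor$. Take a constant and $s-1$ groups of $2^\ell$ regressors. The regressors of the $k$th group vanish outside the $k$th block of $\ell$ time points, and on that block they run through all zero-one patterns. Give coefficient one to the constant and to one uniformly chosen member of each group. For $t\le(s-1)\ell$, the volatility $v_t$ is then uniform on $\{1,2\}$ and independent of the observed past. As $\rho(1,2)=1/3$, every forecast has $\mathbb E D(\hat v,v)^2\ge1/36$ when $n\le(s-1)\ell$.

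## 5 Applications to AR-ARCH type models

We now consider $d$ series. The innovation vectors $\mathbf Z_t=(Z_{1,t},\dots,Z_{d,t})$ are i.i.d. and independent of $\mathcal F_0$, and each component has the law of $Z$. The field $\mathcal F_0$ contains the initial values, and $\mathcal F_t$ is generated by $\mathcal F_0$ and $\mathbf Z_1,\dots,\mathbf Z_t$. In this section $L=\log(ndK/\zeta)$.

### 5.1 AR-ARCH model

Let $Y_{i,t}=\mu_{i,t}+\varepsilon_{i,t}$ with $\mathcal F_{t-1}$-measurable $\mu_{i,t}$, and
$$v_{i,t}=\alpha_{i,0}+\sum_{(j,k)\in J_i}\alpha_{i,j,k}\,y_{j,t-k},\qquad J_i\subseteq\{1,\dots,d\}\times\{1,\dots,q\}.\tag{5}$$
All displayed coefficients are positive, and $1\le q<n$. The aim is to find the sets $J_i$.

Given $\mathcal F_{t-1}$-measurable mean forecasts $\hat\mu_{i,t}$, put $\tilde y_{i,t}=|Y_{i,t}-\hat\mu_{i,t}|^\delta$. For $t\le0$ use the true values if they are observed, and zero otherwise. Let $\bar a_i$ be the average over $t$ of
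$$a_{i,t}=\rho(\tilde y_{i,t},y_{i,t})+\max_{(j,k)\in J_i}\rho(\tilde y_{j,t-k},y_{j,t-k}).$$
For a pure ARCH model with observed initial values, $\bar a_i=0$. Section 5.3 provides suitable mean forecasts for the general case.

For a set $\mathcal A$ of pairs $(j,k)$, let $\hat v_i^{\mathcal A}$ be the output of the algorithm with delay $q$, response $\tilde y_{i,t}$, and regressors $1$ and $\tilde y_{j,t-k}$ for $(j,k)\in\mathcal A$. Write $\hat v_i$ when $\mathcal A$ contains all pairs. We select by backward elimination with a threshold $\tau$.

> 1. Start with the set $\mathcal A$ of all pairs.
> 2. Visit each pair $(j,k)$ once, in order of increasing lag $k$. Delete it from $\mathcal A$ if $D(\hat v_i^{\mathcal A\setminus\{(j,k)\}},\hat v_i)^2\le\tau$.
> 3. Return the remaining set $\hat J_i$.

Two further conditions are used.

**(b)** There is $I\ge1$ such that, for every $u\in\mathbb R^d$, the laws of $\mathbf Z_t$ and $(e^{u_j/\delta}Z_{j,t})_{j\le d}$ have Hellinger affinity at least $1-I\|u\|_2^2$.

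**(c)** For each $(j,k)\in J_i$, the share $\alpha_{i,j,k}y_{j,t-k}/v_{i,t}$ is at least $\eta\in(0,1)$ at $n/2$ or more of the time points.

The Hellinger affinity of two laws is $\int\sqrt{dP\,dP'}$. Condition (b) bounds the Fisher information for scale and permits correlated innovations. For Gaussian innovations with correlation matrix $\Sigma$, the information matrix of the log-scales is $\mathrm{Id}+\Sigma\circ\Sigma^{-1}$, where $\circ$ is the entrywise product. So one can take $I=\max\{1,(1+\lambda_{\min}(\Sigma)^{-1})/(8\delta^2)\}$.

Condition (c) is a scale-free minimal signal condition on the sample path of equation $i$. By Markov's inequality it fails with probability at most $2s\gamma$ if each share is below $\eta$ with probability at most $\gamma$ at every time. For a strictly stationary process this holds with any $\gamma>0$ once $\eta$ is small enough.

**Theorem 2.** *Let every equation in (5) satisfy (a), and assume (b). Let $a\ge0$ and*
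$$C\sqrt{s\Big(\frac{qL}{n}+a\Big)}\le\tau\le\frac{c\,\eta^2}{Is}.$$
*Then, with probability at least $1-\zeta$, we have $\hat J_i=J_i$ for every $i$ for which (c) holds and $\bar a_i\le a$.*

For a pure ARCH model, an admissible threshold exists as soon as
$$n\ge C\,I^2q\,s^3\eta^{-4}\log(ndK/\zeta).$$
The procedure consists of $d(dq+1)$ runs of the algorithm, so its cost is polynomial and does not depend on $s$. No stability condition is imposed, and one series may drive arbitrarily many others.

The order of elimination matters in the proof. A series that drives many others can be imitated by an average of their later values. By the time a pair is tested, however, all irrelevant regressors with a shorter lag have been removed. Fewer than $s$ later values remain, and they are too few to imitate it.

### 5.2 GARCH model

Consider the spillover model with observed residuals
$$v_{i,t}=\alpha_{i,0}+\sum_{j\in J_i}\alpha_{i,j}\,y_{j,t-1}+\theta_iv_{i,t-1},\qquad t\ge2,\tag{6}$$
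where $\theta_i\ge0$ and $v_{i,1}$ is deterministic. See Francq and Zakoïan (2016) for its estimation in fixed dimension. Solving the recursion gives
$$v_{i,t}=v_{i,1}\theta_i^{t-1}+\alpha_{i,0}\sum_{l=0}^{t-2}\theta_i^l+\sum_{j\in J_i}\alpha_{i,j}\sum_{l=0}^{t-2}\theta_i^l\,y_{j,t-1-l}.$$
We assume (a) for the coefficients of this representation, and $\theta_i\in\{0\}\cup[2^{-K},2^K]$.

As regressors we use the three types of terms above, for all series $j$ and all $\theta$ in the grid $\{0\}\cup\{2^{k/n^2}:|k|\le Kn^2\}$. Rounding $\theta_i$ down to the grid changes $v_{i,t}$ by a factor in $[2^{-1/n},1]$. Hence Theorem 1 applies with $a=1/n$.

Let $\hat v_i$ be the output with delay 1, and let $\hat v_i^{-j}$ be the output with delay 1 when all regressors built from series $j$ are omitted. Define
$$G_{i,j}=\frac1n\sum_{t=2}^n\psi\Big(\frac{y_{i,t}}{\hat v^{-j}_{i,t}}\Big)\,\psi\Big(\frac{y_{j,t-1}}{\hat v_{j,t-1}}\Big),\qquad 
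\hat J_i=\Big\{j:\max\big(D(\hat v_i^{-j},\hat v_i)^2,\;G_{i,j}\big)>\tau\Big\}.$$
The statistic $G_{i,j}$ is a residual covariance in the spirit of Shah and Peters (2020). In the absence of a spillover, its bias is a product of two forecast errors. Condition (c) now refers to the shares $\alpha_{i,j}y_{j,t-1}/v_{i,t}$ for $t\ge2$.

**Theorem 3.** *In model (6), let the components of $\mathbf Z_t$ be independent and let $\xi$ be non-degenerate.*

*(i) If $C\sqrt{sL/n}\le\tau\le c\,\eta$, then with probability at least $1-\zeta$ we have $\hat J_i=J_i$ for every $i$ for which (c) holds.*

*(ii) Let $Z$ be centred Gaussian, $\delta=2$, $d\ge3$ and $\eta\le1/2$. There are $d-1$ models with a single spillover, each satisfying (c) with probability tending to one as $n\to\infty$, over which any procedure finds $J_1$ with average probability at most $(Cn\eta^2+\log2)/\log(d-1)$.*

Thus a sample of order $s\eta^{-2}L$ suffices, and one of order $\eta^{-2}\log d$ is necessary. The two match when $s$ is bounded and $n$, $K$ and $1/\zeta$ are at most polynomial in $d$. The lower bound uses light-tailed processes. Heavy tails and explosive behaviour therefore do not increase the order of the required sample size.

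### 5.3 Reweighted adaptive lasso

We return to (5) and let $\mu_{l,t}=X_t'\beta_l$, where $X_t\in\mathbb R^{p_0}$ is $\mathcal F_{t-1}$-measurable. The model may change with $n$, but $s$ and the law of $Z$ are fixed. We consider one equation $i$.

**(d)** For known constants $B$ and $\sigma_{\min}>0$, we have $\|\beta_l\|_1\le B$ and $\sigma_{l,t}\ge\sigma_{\min}$ for all $l,t$. The variables $X_{t,j}$ are uniformly integrable over $n,t,j$. Zero is the unique median of $Z$. Also $q=o(n)$ and $\log(p_0dK)=o(n)$.

**(e)** We have $\mathbb EZ=0$ and $\mathbb EZ^2<\infty$, and the variables $X_{t,j}^2\sigma_{i,t}^2$ are uniformly integrable. The support $S$ of $\beta_i$ has fixed size, and its coefficients are bounded away from zero. The smallest eigenvalue of $n^{-1}\sum_t\sigma_{i,t}^{-2}X_{t,S}X_{t,S}'$ exceeds a positive constant with probability tending to one.

**(f)** The possibly random penalties satisfy $\max_{j\in S}\lambda_j/\sqrt n\to0$ and $\min_{j\notin S}\lambda_j/\sqrt{np_0}\to\infty$ in probability.

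Conditions (e) and (f) concern only the final lasso step and are of the kind used by Ziel (2016). In particular, (f) is a requirement on the initial estimator of the adaptive lasso. No convergence of the volatility weights is assumed.

The mean forecasts come from the exponentiated gradient method of Kivinen and Warmuth (1997). Choose $\Lambda\to\infty$ with $\Lambda^2\log(2p_0)/n\to0$, and let $X^\Lambda_{t,j}$ be $X_{t,j}$ clipped to $[-\Lambda,\Lambda]$. Let $\hat\mu_{l,t}$ be the exponentially weighted average of the $2p_0$ experts $\pm BX^\Lambda_{t,j}$. An expert with value $f$ incurs the loss $f\,\mathrm{sign}(\hat\mu_{l,t}-Y_{l,t})$, and the learning rate is $\sqrt{2\log(2p_0)/n}/(B\Lambda)$.

Next compute $\hat v_i$ from all ARCH regressors, with delay zero. Put $W_t=\max(\hat v_{i,t}^{1/\delta},\sigma_{\min})^{-2}$ and
$$\hat\beta=\arg\min_\beta\ \sum_{t=1}^nW_t(Y_{i,t}-X_t'\beta)^2+\sum_{j=1}^{p_0}\lambda_j|\beta_j| .$$

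**Theorem 4.** *Under (a) and (d), $D(\hat v_i,v_i)\to0$ in probability. If (e) and (f) also hold, then*
$$P(\mathrm{sign}\,\hat\beta=\mathrm{sign}\,\beta_i)\to1\qquad\text{and}\qquad\sqrt n\,(\hat\beta_S-\hat\beta_S^{\rm GLS})\to0\ \text{ in probability},$$
*where $\hat\beta_S^{\rm GLS}$ is least squares on the true support with the true weights $\sigma_{i,t}^{-2}$.*

Both equations may have almost exponentially many regressors. The first statement allows observations with infinite variance.

### 5.4 Periodic, threshold and structural break models

The following extensions only require a different choice of regressors in Theorem 1.

For coefficients with period $P$, multiply each regressor by the $P$ phase indicators. The sparsity becomes $sP$. For a threshold model with different responses to positive and negative residuals, split each regressor according to that sign. The sparsity at most doubles.

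If the coefficients and their support change at $k$ unknown non-random dates, multiply each regressor by the indicators of all time intervals. This gives
$$D(\hat v,v)^2\le C\sqrt{s(k+1)\log(npK/\zeta)/n},$$
with no minimal segment length or break size.

Finally, consider any strictly stationary causal ARCH($\infty$) process. Use a constant, all observed lags and $K=n$. Truncating the true equation after $s$ terms gives errors $a_t$ whose mean, for $t>s$, does not depend on $t$ and tends to zero as $s\to\infty$. Letting first $n$ and then $s$ grow shows that $D(\hat v,v)\to0$ in probability. This includes integrated processes.

## 6 Summary and Conclusion

A sparse linear volatility equation can be learned in polynomial time from about $s\log p$ observations, whatever its regressors are. The same algorithm identifies ARCH and GARCH networks without moments or stationarity, and it supplies the weights that the reweighted lasso requires.

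Some questions remain open. Theorem 1 is optimal in the sample size needed for a fixed accuracy, but we do not know whether a polynomial-time method can improve its square-root rate. The powers of $q$, $s$ and $\eta$ in Theorem 2 are not claimed to be sharp. The mean forecasts still use a first moment. Models such as BEKK contain signed terms that can cancel, and our argument does not apply to them.

## 7 Appendix

Throughout, let $m(r)=\mathbb E\psi(r\xi)$ for $r\in(0,\infty]$. This function is increasing and concave, with $m(1)=0$ and $m(r)\to m(\infty)=1$. From
$$\psi(u)-\psi(u')=\frac{2(u-u')}{(1+u)(1+u')}$$
and $1+r\xi\le(1+r)(1+\xi)$ we obtain
$$|\psi(u)-\psi(u')|\le2\rho(u,u'),\qquad c_0\,\rho(r,1)\le|m(r)|\le2\rho(r,1),\tag{7}$$
where $c_0=\mathbb E[2\xi/(1+\xi)^2]>0$.

### Proof of Theorem 1

Fix $R\ge8$ with $m(R)\ge3/4$, and put
$$\kappa=\Big(s\Big(\frac{(q+1)L}{n}+a\Big)\Big)^{-1/2}\le\sqrt n .$$
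We must show $D(\hat v,v)^2\le C/\kappa$. This is trivial for $\kappa<R$, so assume $\kappa\ge R$.

*A potential function.* Sums over $j$ alone run over the support of $\alpha$. By (a) there are $b_j\in\mathcal B$ with $\kappa_j:=\alpha_j/b_j\in[\kappa,2\kappa)$. Let $M=\sum_j\kappa_j$, so that $8\le M\le2\kappa\min(s,p)$. Define
$$\Phi_t=\sum_{j,b}w_{t,j,b}-\sum_j\kappa_j\log w_{t,j,b_j}.$$
For $t\le q+1$ we have $\Phi_t=1+M\log N$. Since $w-\kappa_j\log w\ge-\kappa_j\log\kappa_j$, we always have $\Phi_t\ge-M\log M$. Hence
$$\sum_{t=1}^n(\Phi_t-\Phi_{t+q+1})\le(q+1)\big(1+M\log(NM)\big)\le C(q+1)ML.\tag{8}$$

Put $T_t=\sum_j\kappa_j\varphi_{t,j,b_j}$ and $Q_t=\sum_j\kappa_j\varphi_{t,j,b_j}^2$. Then $0\le Q_t\le T_t\le M$. By (3), and because $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\Phi_t-\Phi_{t+q+1}\ge\tfrac12g_t(T_t-1)-\tfrac14Q_t.\tag{9}$$

*The drift.* Suppose $\tilde v_t>0$. Write $r=\tilde v_t/\hat v_t\in(0,\infty]$ and $\rho_t=\rho(\hat v_t,\tilde v_t)$. The shares $\pi_j=\alpha_jx_{t,j}/\tilde v_t$ are non-negative and sum to one. With the convention $\infty\cdot0=0$,
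$$\kappa_j\varphi_{t,j,b_j}=\min(r\pi_j,\kappa_j).$$

If $r\le R$, no term is truncated, because $r\pi_j\le R\le\kappa_j$. Thus $T_t=r$ and $Q_t\le R^2/\kappa$. By (7) we have $m(r)(r-1)\ge c_0(r-1)^2/(1+R)$, and also $\rho_t^2\le(r-1)^2$.

If $r>R$, then $T_t\ge\sum_jR\pi_j=R\ge8$. Consequently
$$\tfrac12m(r)(T_t-1)-\tfrac14Q_t\ge\tfrac38(T_t-1)-\tfrac14T_t\ge\tfrac1{16}T_t ,$$
and both $\rho_t^2$ and $(T_t-1)^2/M$ are at most $T_t$.

With $c_1=\min\{1/32,\ c_0/(4+4R)\}$, both cases give
$$\tfrac12m(r)(T_t-1)-\tfrac14Q_t\ge c_1\Big(\rho_t^2+\frac{(T_t-1)^2}{M}\Big)-\frac{R^2}{\kappa}.\tag{10}$$

*The noise.* Put $U_t=\frac12\big(m(r)-\psi(r\xi_t)\big)(T_t-1)$. By (7),
$$|g_t-\psi(r\xi_t)|\le2\rho(\tilde y_t,\tilde v_t\xi_t)\le2a_t ,$$
and the left side is zero if $\hat v_t=0$. As $|T_t-1|\le M$, inequalities (9) and (10) yield
$$\Phi_t-\Phi_{t+q+1}\ge c_1\Big(\rho_t^2+\frac{(T_t-1)^2}{M}\Big)-\frac{R^2}{\kappa}-U_t-Ma_t.\tag{11}$$
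If $\tilde v_t=0$, then $T_t=Q_t=0$ and $a_t\ge1$. In that case (11) follows directly from (9), with $U_t=0$.

Given $\mathcal F_{t-1}$, the variable $U_t$ is centred and lies in an interval of length $|T_t-1|$. By Hoeffding's lemma,
$$\mathbb E\exp\Big(\lambda\sum_tU_t-\frac{\lambda^2}{8}\sum_t(T_t-1)^2\Big)\le1$$
for every $\lambda>0$. Take $\lambda=8c_1/M$. With probability at least $1-\zeta$,
$$\sum_tU_t\le\frac{c_1}{M}\sum_t(T_t-1)^2+\frac{M\log(1/\zeta)}{8c_1}.$$

*Conclusion.* On this event, sum (11) over $t$ and use (8). If $\bar a\le a$, we get
$$D(\hat v,\tilde v)^2\le C\Big(s\kappa\Big(\frac{(q+1)L}{n}+a\Big)+\frac1\kappa\Big)=\frac{2C}{\kappa}.$$
Finally $D(\tilde v,v)^2\le a\le1/\kappa$, and the triangle inequality completes the proof. ∎

### Proof of Theorem 2

Fix $i$. For a pair $(j,k)$, let $\mathcal A_{j,k}$ consist of the pairs visited after it and of those members of $J_i$ that are visited before it. This set is deterministic. It is the set tested at $(j,k)$ if all earlier decisions were correct. It therefore suffices to show that, on one event of probability at least $1-\zeta$, each $\mathcal A_{j,k}$ leads to the correct decision. The union bounds below involve polynomially many events in $n$ and $d$, so they change $L$ only by a constant factor.

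Put $\Delta^2=C\sqrt{s(qL/n+a)}$ and $h=(128Is)^{-1/2}$. We choose the constants in the theorem so that
$$4\Delta^2\le\tau\le(h\eta/40)^2$$
and so that $qL/n$ is as small as needed. In particular $\sqrt a\le\Delta$.

*Irrelevant pairs.* The distance $\rho$ between two non-negative linear combinations with the same coefficients is at most the largest distance between their terms. So $a_{i,t}$ bounds the error $a_t$ of Theorem 1 in every run that contains $J_i$. If $\bar a_i\le a$, that theorem gives $D(\hat v_i,v_i)\le\Delta$. For $(j,k)\notin J_i$ we have $J_i\subseteq\mathcal A_{j,k}$, so also $D(\hat v_i^{\mathcal A_{j,k}},v_i)\le\Delta$. The test statistic is at most $4\Delta^2\le\tau$, and the pair is deleted.

*Relevant pairs.* Let $(j,k)\in J_i$ and $\mathcal A=\mathcal A_{j,k}$. Every pair in $\mathcal A$ with lag below $k$ belongs to $J_i$. Let $v_t^*$ be the forecast (2) computed with the weights of the run on $\mathcal A$, but with the true values $y$ in place of the proxies for these pairs. By (4),
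$$D(v^*,\hat v_i^{\mathcal A})\le\sqrt{\bar a_i}.\tag{12}$$

Fix $t>q$. We construct a second path on which $v^*_t$ is the same but $v_{i,t}$ is not. Primes denote quantities computed from the modified innovations $Z'_{l,u}=e^{H_{l,u}/\delta}Z_{l,u}$. Define successively in time
$$H_{j,t-k}=h,\qquad H_{l,u}=\log\frac{v_{l,u}}{v'_{l,u}}\quad\text{if }t-k<u<t\text{ and }(l,t-u)\in J_i,$$
and $H_{l,u}=0$ otherwise. Then $y'_{j,t-k}=e^hy_{j,t-k}$, while every other regressor in equation (5) for $v_{i,t}$ is unchanged.

All coefficients in (5) are non-negative. Induction over time therefore gives
$$v_{l,u}\le v'_{l,u}\le e^hv_{l,u},\qquad y_{l,u}\le y'_{l,u}\le e^hy_{l,u}$$
for all $l$ and all $u<t$. Hence $|H_{l,u}|\le h$, and the non-zero entries lie in a fixed set of at most $s$ positions.

The vector $H_{\cdot,u}$ depends only on the past before time $u$, and the modification can be inverted step by step. So, given the modified past, $\mathbf Z'_u$ is a rescaled copy of $\mathbf Z_u$ with known scales. Let $n_u$ be the number of modified positions at time $u$. Condition on $\mathcal F_{t-k-1}$, apply (b), and integrate backwards from time $t-1$. The laws of the original and modified innovations on $t-k,\dots,t-1$ then have affinity at least
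$$\prod_u(1-In_uh^2)\ge1-Ish^2 .$$
Their total variation distance is thus at most $\sqrt{2Ish^2}=1/8$.

The value $v_t^*$ is the same on both paths, for three reasons. Its weights are $\mathcal F_{t-q-1}$-measurable because of the delay. Its regressors with lag below $k$ are unchanged by construction. Its remaining regressors depend only on $\mathcal F_{t-k-1}$ and on $Z_{l,t-k}$ for $l\ne j$.

Let $E_t$ be the event that the share of $(j,k)$ at time $t$ is at least $\eta$. On $E_t$ we have $v'_{i,t}\ge(1+h\eta)v_{i,t}$, and so $\rho(v'_{i,t},v_{i,t})\ge h\eta/3$. Hence on $E_t$ the event
$$B_t=\{\rho(v_t^*,v_{i,t})\ge h\eta/6\}$$
occurs on at least one of the two paths. It follows that
$$P(E_t\mid\mathcal F_{t-k-1})\le2P(B_t\mid\mathcal F_{t-k-1})+\tfrac18 .$$

The variables $2\cdot\mathbf 1_{B_t}+\frac18-\mathbf 1_{E_t}$ are bounded and $\mathcal F_{t-1}$-measurable, and have non-negative mean given $\mathcal F_{t-q-1}$. Apply Azuma's inequality on each residue class modulo $q$. With the required probability, their sum over $q<t\le n$ is at least $-C\sqrt{qnL}$. Under (c) this gives
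$$2\sum_{t>q}\mathbf 1_{B_t}\ge\frac n2-q-\frac n8-C\sqrt{qnL}\ge\frac n4 .$$
Therefore $D(v^*,v_i)\ge h\eta/(6\sqrt8)\ge h\eta/17$. With (12) and $\bar a_i\le a$,
$$D(\hat v_i^{\mathcal A},\hat v_i)\ge\frac{h\eta}{17}-2\Delta>\sqrt\tau ,$$
so the pair is kept. ∎

### Proof of Theorem 3

(i) Put $\Delta^2=C\sqrt{sL/n}$, and choose the constants so that $\tau\ge5\Delta^2$. By Theorem 1 and a union bound, with probability at least $1-\zeta/2$,
$$D(\hat v_i,v_i)\le\Delta\quad\text{for all }i,\qquad D(\hat v_i^{-j},v_i)\le\Delta\quad\text{for all }i\text{ and }j\notin J_i .$$

Fix $i,j$ and $t\ge2$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-2}$ and the variables $Z_{l,t-1}$ with $l\ne j$. Write
$$v_{i,t}=A+A'\xi_{j,t-1},\qquad u=\hat v_{i,t}^{-j},\qquad r=v_{j,t-1}/\hat v_{j,t-1},$$
where $A'=\alpha_{i,j}v_{j,t-1}$, and $A'=0$ if $j\notin J_i$. The quantities $A,A',u,r$ are $\mathcal G_t$-measurable; for $u$ this uses the delay. The variable $\xi_{j,t-1}$ is independent of $\mathcal G_t$.

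Let $V_t$ be the $t$th summand of $G_{i,j}$. Put $\rho_t=\rho(u,v_{i,t})$ and $\rho_t'=\rho(\hat v_{j,t-1},v_{j,t-1})$. Define the non-decreasing functions
$$f(x)=m\big((A+A'x)/u\big),\qquad g(x)=\psi(rx).$$
Let $\Gamma_t\ge0$ be the covariance of $f(\xi)$ and $g(\xi)$ given $\mathcal G_t$. Conditioning first on $\mathcal F_{t-1}$ gives
$$\mathbb E[V_t\mid\mathcal G_t]=\Gamma_t+m(r)\,\mathbb E[f(\xi_{j,t-1})\mid\mathcal G_t].$$
By (7),
$$\big|\mathbb E[V_t\mid\mathcal G_t]-\Gamma_t\big|\le4\,\mathbb E[\rho_t\rho_t'\mid\mathcal G_t].\tag{13}$$

*The case $j\notin J_i$.* Here $\Gamma_t=0$, so $V_t-4\rho_t\rho_t'$ has non-positive mean given $\mathcal F_{t-2}$. We apply Azuma's inequality to even and odd $t$ separately, with a union bound over $i,j$. Together with the Cauchy–Schwarz inequality, this gives $G_{i,j}\le4\Delta^2+\Delta^2\le\tau$. Also $D(\hat v_i^{-j},\hat v_i)^2\le4\Delta^2\le\tau$. Hence $j\notin\hat J_i$.

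*The case $j\in J_i$.* Let
$$E_t=\{A'\xi_{j,t-1}\ge\eta v_{i,t},\ \ \rho_t\le1/3,\ \ \rho_t'\le1/3\}.$$
We claim that, for a constant $c_2\in(0,1]$,
$$\Gamma_t\ge c_2\eta\big(P(E_t\mid\mathcal G_t)-\tfrac14\big).\tag{14}$$

Let $\xi'$ be an independent copy of $\xi$. Choose $R\ge1$ such that $P(\xi\notin[1/R,R])\le1/4$ and $\mathbb E[(\xi-\xi')^2\mathbf 1\{\xi,\xi'\le R\}]>0$. If $P(E_t\mid\mathcal G_t)\le1/4$, there is nothing to prove. Otherwise $E_t$ holds for some value of $\xi_{j,t-1}$ in $[1/R,R]$. Since $\rho\le1/3$ means a ratio in $[1/2,2]$, this implies
$$\frac Au\le2,\qquad\frac{\eta}{2R}\le\frac{A'}u\le2R,\qquad\frac12\le r\le2 .$$
On $[0,R]$ we therefore have $f'\ge\eta\,m'(2+2R^2)/(2R)$ and $g'\ge(1+2R)^{-2}$. Now
$$\Gamma_t=\tfrac12\mathbb E\big[(f(\xi)-f(\xi'))(g(\xi)-g(\xi'))\mid\mathcal G_t\big],$$
and the integrand is non-negative. Restricting it to $\xi,\xi'\le R$ gives $\Gamma_t\ge c_2\eta$, which proves (14).

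By (13), (14) and Azuma's inequality as before,
$$G_{i,j}\ge c_2\eta\Big(\frac1n\sum_t\mathbf 1_{E_t}-\frac14\Big)-\frac4n\sum_t\rho_t\rho_t'-\Delta^2 .$$
If $D(\hat v_i^{-j},\hat v_i)^2>\tau$, then $j$ is selected. Otherwise $n^{-1}\sum\rho_t^2\le(\sqrt\tau+\Delta)^2\le4\tau$ and $n^{-1}\sum\rho_t'^2\le\tau$. Under (c), and for $c$ small,
$$\frac1n\sum_t\mathbf 1_{E_t}\ge\frac12-45\tau\ge\frac38 .$$
Hence $G_{i,j}\ge c_2\eta/8-9\tau>\tau$, and $j$ is selected in this case too.

(ii) For $j=2,\dots,d$, let $P_j$ be the model with $v_{1,t}=1+\alpha y_{j,t-1}$ for $t\ge2$ and all other volatilities equal to one. Take $\alpha=2\eta/x_0$, where $x_0$ is the lower quartile of $\xi$. The shares are independent over time, and each is at least $2\eta/(1+2\eta)\ge\eta$ with probability $3/4$. So (c) holds with probability tending to one.

Let $P_0$ be the model with $\alpha=0$. The Kullback–Leibler divergence satisfies
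$$\mathrm{KL}(P_j,P_0)=\tfrac12\sum_t\mathbb E_j(v_{1,t}-1-\log v_{1,t})\le\tfrac14n\alpha^2\,\mathbb E\xi^2\le Cn\eta^2 .$$
Fano's inequality gives the claim. ∎

### Proof of Theorem 4

For linear losses in an interval of length $\ell$, the exponentially weighted average of $k$ experts with learning rate $\sqrt{8\log(k)/n}/\ell$ has pathwise regret at most $\ell\sqrt{n\log(k)/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The forecast $\beta_l'X_t^\Lambda$ is a fixed convex combination of our experts. Hence, uniformly in $l$,
$$\frac1n\sum_t\mathbb E\big[\mathrm{sign}(\hat\mu_{l,t}-Y_{l,t})(\hat\mu_{l,t}-\mu_{l,t})\big]\le B\Lambda\sqrt{\frac{2\log(2p_0)}{n}}+B\sup_{t,j}\mathbb E(|X_{t,j}|-\Lambda)_+\to0 .$$

Put $u_{l,t}=(\hat\mu_{l,t}-\mu_{l,t})/\sigma_{l,t}$ and $H(u)=u\,\mathbb E\,\mathrm{sign}(u-Z)$. Each expectation on the left equals $\mathbb E[\sigma_{l,t}H(u_{l,t})]$. Because the median is unique, $H$ is non-negative and bounded away from zero outside every neighbourhood of zero. Thus $n^{-1}\sum_tP(|u_{l,t}|>z)\to0$ for each $z>0$, uniformly in $l$.

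Next,
$$\rho(\tilde y_{l,t},y_{l,t})=\rho(|Z_{l,t}-u_{l,t}|^\delta,|Z_{l,t}|^\delta),$$
and $\mathbb E\rho(|Z-u|^\delta,|Z|^\delta)\to0$ as $u\to0$, since $P(Z=0)=0$. The error $a_{i,t}$ involves at most $s$ such terms, and unobserved initial values contribute at most $q/n$ to $\bar a_i$. So $\mathbb E\bar a_i\to0$. Theorem 1 with delay zero and $\zeta=1/n$ gives $D(\hat v_i,v_i)\to0$ in probability.

Now assume (e) and (f). The differences $|W_t-\sigma_{i,t}^{-2}|$ are bounded by $\sigma_{\min}^{-2}$, and they are uniformly small when $\rho(\hat v_{i,t},v_{i,t})$ is small. Uniform integrability therefore yields
$$\frac1n\sum_t\mathbb E\Big[\|X_{t,S}\|_2^2\,(1+\sigma_{i,t}^2)\,|W_t-\sigma_{i,t}^{-2}|\Big]\to0 .$$
Since $W_t$ is $\mathcal F_{t-1}$-measurable, the second sum below is a martingale, and we obtain
$$\sum_t(W_t-\sigma_{i,t}^{-2})X_{t,S}X_{t,S}'=o_P(n),\qquad\sum_t(W_t-\sigma_{i,t}^{-2})X_{t,S}\varepsilon_{i,t}=o_P(\sqrt n).\tag{15}$$

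Define $\tilde\beta$ to be zero outside $S$, with
$$\tilde\beta_S=\beta_{i,S}+\Big(\sum_tW_tX_{t,S}X_{t,S}'\Big)^{-1}\Big(\sum_tW_tX_{t,S}\varepsilon_{i,t}-\tfrac12\big(\lambda_j\,\mathrm{sign}\,\beta_{i,j}\big)_{j\in S}\Big).$$
By (e), (f) and (15),
$$\tilde\beta_S-\hat\beta_S^{\rm GLS}=o_P(n^{-1/2}),\qquad\tilde\beta_S-\beta_{i,S}=O_P(n^{-1/2}).$$
With probability tending to one, $\tilde\beta$ thus has the correct signs and satisfies the Karush–Kuhn–Tucker equations on $S$.

Bounding maxima by sums of second moments gives
$$\max_j\Big|\sum_tW_tX_{t,j}\varepsilon_{i,t}\Big|=O_P(\sqrt{np_0}),\qquad\max_j\sum_tX_{t,j}^2=O_P(np_0).$$
Moreover $\sum_t(X_t'(\tilde\beta-\beta_i))^2=O_P(1)$. By the Cauchy–Schwarz inequality,
$$\max_j\Big|\sum_tW_tX_{t,j}(Y_{i,t}-X_t'\tilde\beta)\Big|=O_P(\sqrt{np_0}).$$
By (f), the Karush–Kuhn–Tucker inequalities outside $S$ hold strictly with probability tending to one. Then $\tilde\beta$ is the unique minimiser, so $\hat\beta=\tilde\beta$. ∎
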